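\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\head}[1]{\vskip 5mm\noindent #1\par\nopagebreak\vskip 2mm}
\newcommand{\bib}{\vskip 2mm\noindent}

\begin{document}

\noindent TWO TEST POINTS FOR THE $l^1$ PENALTY IN INVERSE PROBLEMS
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{ABSTRACT}

We give a short proof of the adaptive rate obtained by Loubes (2007) for an $l^1$ penalized estimator in linear inverse problems. The noise is absorbed into the penalty, and each estimated coefficient is compared with two test points: zero and the true coefficient. The product of suitable powers of the two resulting bounds gives the rate. The proof uses no formula for the estimator, no optimality condition, no case analysis and no splitting into bias and variance.

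\head{INTRODUCTION AND NOTATION}

Suppose that a signal $x_0$ is seen only through the data
\begin{equation}\label{model}
y(t_i)=F(x_0)(t_i)+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $n\geq2$, the design points $t_i$ are fixed, and $F$ is a known linear operator with singular values of order $j^{-t}$. We write $\langle f,g\rangle_n=n^{-1}\sum_i f(t_i)g(t_i)$, and $\|\cdot\|_n$ for the associated norm. The main theorem of Loubes (2007), Theorem 2 there, concerns a weighted $l^1$ penalized estimator whose tuning does not involve the smoothness $s$ of $x_0$. It states that the squared error is $O_\bP((\log n/n)^{2s/(2s+2t+1)})$ on the Besov body with parameters $s$ and $1/p=1/2+s/(2t+1)$.

Two routes to this result are available. Loubes, following Loubes and van de Geer (2002), compares the estimator with a hard-thresholded oracle. He splits the penalty along the support of the oracle, removes the estimator from the right-hand side by the Cauchy--Schwarz and Young inequalities, and then bounds a bias term and a variance term.

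The second route, the shortest we know in the literature, is the deterministic analysis of soft thresholding in Donoho (1995) and Donoho et al. (1995). One first solves the minimization problem, which gives the soft-thresholding formula; see Frikel and Haltmeier (2019) for singular systems. One then checks on the branches of this formula that each error is at most the smaller of the true coefficient and twice the threshold. Liang and Ma (2026, Lemma E.1) give a recent account of this check in three cases. Summing over the coordinates gives the rate. For operators that are not diagonal, Miller and Hohage (2020) obtain related deterministic rates by longer variational arguments.

We replace the first two steps of the second route, solving the problem and inspecting the solution, by two substitutions into the criterion. These are lines \eqref{zero} and \eqref{truth} below. The summation and the tail bound for the noise remain the usual ones, and we prove both in full.

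The coordinatewise bound itself is Donoho's, up to a constant, and the ingredients of our derivation are familiar. That the penalty should dominate the noise is a standard principle for the Lasso, formalized as null consistency by Zhang and Zhang (2012). Our test points are the two values that a coordinate of Loubes's oracle can take. What shortens the proof is to use \emph{both} values in \emph{every} coordinate and to multiply the bounds before summing. We have not found the argument in this form elsewhere, although it is elementary enough to have been noticed before.

Section 1 fixes the assumptions. Section 2 contains the two comparisons and the noise bound, and Section 3 deduces the rate. Section 4 collects remarks that the proof does not use.

\head{1. MODEL AND ASSUMPTIONS}

We keep the framework of Loubes (2007). The families $(\psi_j)_{j\leq n}$ and $(\varphi_j)_{j\leq n}$ are orthonormal for $\langle\cdot,\cdot\rangle_n$, and $F\psi_j=\lambda_j\varphi_j$ with $\lambda_j>0$. Signals are written $x=\sum_{j=1}^n x_j\psi_j$, and the coefficients of $x_0$ are $x_{j,0}$.

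\begin{description}
\item[Noise ($\Delta$).] The $\epsilon_i$ are independent and centered, and there is a constant $K$ with $\bE\exp(\epsilon_i^2/K^2)\leq K$ for all $i$. Necessarily $K\geq1$.
\item[Ill-posedness (I).] There are constants $t,\kappa>0$ with $\lambda_j\geq\kappa j^{-t}$ for all $j$.
\end{description}

Loubes writes the second condition as $\lambda_j=\mathcal O(j^{-t})$ but computes with $\lambda_j=j^{-t}$. Condition (I) covers that case and is the half of $\lambda_j\asymp j^{-t}$ that matters. Section 4 shows that an upper bound alone would not suffice.

\head{2. ESTIMATION ERROR FROM TWO COMPARISONS}

For a constant $c>0$, put $\delta_n=c\sqrt{\log n/n}$ and $\mu_j=2\delta_n/\lambda_j$. The estimator is
\begin{equation}\label{est}
\hat x_n=\sum_{j=1}^n\hat x_j\psi_j
=\arg\min_x\ \sum_{j=1}^n\Big[\big\langle y-F(x),\varphi_j/\lambda_j\big\rangle_n^2+\mu_j|x_j|\Big].
\end{equation}
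Let $V_j=\langle\epsilon,\varphi_j\rangle_n$ and $B_n=\{\max_j|V_j|\leq\delta_n\}$.

\begin{thm}\label{two}
On $B_n$, for every $j$,
\[
|\hat x_j-x_{j,0}|\leq|x_{j,0}|\qquad\text{and}\qquad|\hat x_j-x_{j,0}|\leq2\mu_j .
\]
\end{thm}

\begin{proof}
The $j$th bracket in \eqref{est} equals $(x_{j,0}-x_j+V_j/\lambda_j)^2+\mu_j|x_j|$ and involves no other coordinate of $x$. Expanding the square, we see that $\hat x_j$ minimizes
\[
(u-x_{j,0})^2+g(u),\qquad\text{where}\quad g(u)=\mu_j|u|-2uV_j/\lambda_j .
\]
On $B_n$ we have $|2V_j/\lambda_j|\leq\mu_j$, so $g\geq0$ and $g$ is $2\mu_j$-Lipschitz. Comparing $\hat x_j$ with $u=0$ and with $u=x_{j,0}$ gives
\begin{align}
(\hat x_j-x_{j,0})^2&\leq x_{j,0}^2-g(\hat x_j)\leq x_{j,0}^2,\label{zero}\\
(\hat x_j-x_{j,0})^2&\leq g(x_{j,0})-g(\hat x_j)\leq2\mu_j|\hat x_j-x_{j,0}|.\label{truth}
\end{align}
These are the two claims.
\end{proof}

The only probabilistic input is the usual sub-Gaussian tail bound, which Loubes quotes from van de Geer (2000, Lemma 8.2). We include the textbook argument (compare Vershynin, 2018, Chapter 2) to make $c$ explicit.

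\begin{lem}\label{noise}
Under $(\Delta)$, $\bP(B_n^c)\leq2n^{1-c^2/(8K^3)}$. In particular, $\bP(B_n^c)\leq2/n$ when $c\geq4K^{3/2}$.
\end{lem}

\begin{proof}
Let $Z=\epsilon_i/K$ and $\theta\in\mathbf R$. By Taylor's formula and the bounds $|\theta Z|\leq(\theta^2+Z^2)/2$ and $Z^2/2\leq e^{Z^2/2}$,
\[
e^{\theta Z}\leq1+\theta Z+\tfrac12\theta^2Z^2e^{|\theta Z|}\leq1+\theta Z+\theta^2e^{\theta^2/2}e^{Z^2}.
\]
Hence $\bE e^{\theta Z}\leq(1+K\theta^2)e^{\theta^2/2}\leq e^{2K\theta^2}$. Independence and $\|\varphi_j\|_n=1$ then give $\bE e^{\theta V_j}\leq e^{2K^3\theta^2/n}$. Markov's inequality with $\theta=\pm n\delta_n/(4K^3)$ yields $\bP(|V_j|>\delta_n)\leq2e^{-n\delta_n^2/(8K^3)}$. Sum over $j$.
\end{proof}

The rate does not require an oracle inequality, but those of Loubes (2007, Theorem 1 and Corollary 1) follow at once. Let $\cJ_n=\{j:|x_{j,0}|>\mu_j\}$ and $x_*=\sum_{j\in\cJ_n}x_{j,0}\psi_j$.

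\begin{cor}
On $B_n$,
\begin{align*}
\|\hat x_n-x_0\|_n^2&\leq\|x_*-x_0\|_n^2+4\delta_n\sum_{j\in\cJ_n}\frac{|\hat x_j-x_{j,0}|}{\lambda_j}\\
&\leq\|x_*-x_0\|_n^2+16c^2\,\frac{\log n}{n}\sum_{j\in\cJ_n}\frac1{\lambda_j^2}.
\end{align*}
Under $(\Delta)$, if $c\geq4K^{3/2}$, these bounds fail with probability at most $2/n\leq c\exp(-\log n/c^2)$.
\end{cor}

\begin{proof}
Sum \eqref{zero} over $j\notin\cJ_n$ and \eqref{truth} over $j\in\cJ_n$. Then use $|\hat x_j-x_{j,0}|\leq4\delta_n/\lambda_j$ and Lemma \ref{noise}.
\end{proof}

\head{3. RATES OVER BESOV BODIES AND SOURCE SETS}

Let $s>0$ and $1/p=1/2+s/(2t+1)$. Then $0<p<2$ and
\begin{equation}\label{exp}
1-\frac p2=\frac{sp}{2t+1}=\frac{2s}{2s+2t+1},\qquad
p\Big(s+\frac12-\frac1p\Big)=t(2-p).
\end{equation}
The Besov body is
\[
X_{s,p}=\Big\{x:\ \sum_{j=1}^nj^{p(s+1/2-1/p)}|x_j|^p\leq1\Big\}.
\]

\begin{thm}\label{rate}
Assume (I) and $x_0\in X_{s,p}$. For every $c>0$, on $B_n$,
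\begin{equation}\label{main}
\|\hat x_n-x_0\|_n^2\leq\Big(\frac{4c}{\kappa}\Big)^{2-p}\Big(\frac{\log n}{n}\Big)^{\frac{2s}{2s+2t+1}}.
\end{equation}
Under $(\Delta)$, for any fixed $c>\sqrt{8K^3}$, it follows that
\[
\|\hat x_n-x_0\|_n^2=O_\bP\Big((n/\log n)^{-\frac{2s}{2s+2t+1}}\Big)
\]
uniformly over $X_{s,p}$.
\end{thm}

\begin{proof}
Raise the two bounds of Theorem \ref{two} to the powers $p$ and $2-p$, multiply, and sum over $j$:
\begin{equation}\label{source}
\|\hat x_n-x_0\|_n^2\leq(4\delta_n)^{2-p}\sum_{j=1}^n\frac{|x_{j,0}|^p}{\lambda_j^{2-p}} .
\end{equation}
By (I) and \eqref{exp}, the sum is at most $\kappa^{p-2}$, which gives \eqref{main}. Finally, $\bP(B_n)\to1$ by Lemma \ref{noise}.
\end{proof}

This is the main theorem of Loubes (2007), for the same estimator, the same noise and the whole range of $s$ and $t$. Since \eqref{main} holds for every $c$, the rate is valid for any $c$ with $\bP(B_n)\to1$, including the unspecified constant of that paper. Neither $\hat x_n$ nor $B_n$ depends on $s$, so the bound holds for all $s$ simultaneously.

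Loubes also phrases the hypothesis as the source condition
\[
\sum_{j=1}^n|x_{j,0}|^p\lambda_j^{-2sp/(2t+1)}\leq1 .
\]
By \eqref{exp}, the left side is exactly the sum in \eqref{source}. In this form the rate therefore holds for arbitrary positive singular values, without (I).

\head{4. COMMENTS ON THE ARGUMENT AND ON PENALIZED LSE}

\emph{The constant.} The explicit formula gives $\mu_j$ where Theorem \ref{two} has $2\mu_j$. A different test point recovers this factor. Write $h=|\hat x_j-x_{j,0}|$ and compare $\hat x_j$ with $\hat x_j+\eta(x_{j,0}-\hat x_j)$, for $0<\eta\leq1$. This gives $\eta(2-\eta)h^2\leq2\mu_j\eta h$, and $\eta\to0$ yields $h\leq\mu_j$.

\emph{Other penalties.} Convexity was not used. Replace $\mu_j|u|$ by any $L\mu_j$-Lipschitz function $\pi_j$ with $\pi_j(0)=0$ and $\pi_j(u)\geq\mu_j|u|$. The same two lines prove Theorem \ref{two} for every global minimizer, with $(L+1)\mu_j$ in place of $2\mu_j$. The rate is unchanged, whether or not the minimizer has a closed form.

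\emph{An upper bound on $\lambda_j$ is not enough.} Take $\lambda_j=2^{-j}$, which is $\mathcal O(j^{-t})$ for every $t$. Take zero noise and $x_{j,0}=aj^{-s-1}$, with $a>0$ small enough that $x_0\in X_{s,p}$ for all $n$. For $m=\lceil\log_2n\rceil$ and $n$ large, we have $\mu_m\geq2x_{m,0}$. Thus $(u-x_{m,0})^2+\mu_m|u|\geq x_{m,0}^2+u^2$ for all $u$, and $\hat x_m=0$. The squared error is then at least $a^2m^{-2s-2}$, which decays only logarithmically.

\emph{Ordinary least squares.} By Parseval's identity in $\mathbf R^n$, multiplying the $j$th bracket of \eqref{est} by $\lambda_j^2$ turns the criterion into
\[
\|y-F(x)\|_n^2+2\delta_n\sum_{j=1}^n\lambda_j|x_j| .
\]
This does not change the minimizer of any bracket. With these weights, the penalized least squares estimator is therefore $\hat x_n$ itself, and Theorem \ref{rate} applies to it. Moreover, \eqref{source} holds for any exponent in $(0,2)$. Under (I) and $\sum_j|x_{j,0}|^\rho\leq1$ with $0<\rho<2$, it bounds the squared error on $B_n$ by $(4\delta_nn^t/\kappa)^{2-\rho}$. For these weights, this improves the factor $n^{2t}$ in Loubes (2007, Theorem 3) to $n^{(2-\rho)t}$.

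\head{BIBLIOGRAPHY}

\bib {\scshape D.~L. Donoho} -- {\it De-noising by soft-thresholding}, IEEE Trans. Inform. Theory \textbf{41} (1995), p.~613--627.

\bib {\scshape D.~L. Donoho, I.~M. Johnstone, G.~Kerkyacharian and D.~Picard} -- {\it Wavelet shrinkage: asymptopia?}, J. Roy. Statist. Soc. Ser. B \textbf{57} (1995), p.~301--369.

\bib {\scshape J.~Frikel and M.~Haltmeier} -- {\it Sparse regularization of inverse problems by operator-adapted frame thresholding}, arXiv:1909.09364 (2019).

\bib {\scshape S.~van de Geer} -- {\it Applications of empirical process theory}, Cambridge University Press, Cambridge, 2000.

\bib {\scshape C.~Liang and W.~Ma} -- {\it Diffusion bootstrap for high-dimensional linear models}, arXiv:2607.24324 (2026).

\bib {\scshape J.-M. Loubes} -- {\it $\ell^1$ penalty for ill-posed inverse problems}, arXiv:0709.2606 (2007).

\bib {\scshape J.-M. Loubes and S.~van de Geer} -- {\it Adaptive estimation with soft thresholding penalties}, Statistica Neerlandica \textbf{56} (2002).

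\bib {\scshape P.~Miller and T.~Hohage} -- {\it Maximal spaces for approximation rates in $\ell^1$-regularization}, arXiv:2005.14674 (2020).

\bib {\scshape R.~Vershynin} -- {\it High-dimensional probability}, Cambridge University Press, Cambridge, 2018.

\bib {\scshape C.-H. Zhang and T.~Zhang} -- {\it A general theory of concave regularization for high-dimensional sparse estimation problems}, Statist. Sci. \textbf{27} (2012), p.~576--593.

\end{document}
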